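# Optimal Feedback and the Limits of Cooperation Under Interventions in Federated Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ agents that test two hypotheses on streaming data and exchange beliefs through a fusion center, while a fraction $\alpha$ of them is intervened upon and reports fixed beliefs. Feedback from the center lets each agent profit from the data of the others, but it also spreads the intervention. We ask which feedback policy maximizes the error exponent of the worst-served agent. For synchronous reports and all-or-nothing feedback, we solve the problem for every $K$ and general likelihoods: it is optimal to broadcast at geometrically spaced times. For Gaussian data and large $K$, this multiplies the exponent of an isolated agent by $1/(4\alpha(1-\alpha))$ if $\alpha<1/2$, and gives no improvement otherwise. A single intervened agent already removes about 81% of the exponent of a large system. If agents may adopt the feedback partially, the optimal factor is $1/(\alpha(2-\alpha))$ for every participation probability. We prove that no geometric averaging rule with data-independent weights, on any time-varying network, improves on this constant.

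## I. Introduction

Edge devices often act on their own beliefs, so a fusion center (FC) helps them only through what it sends back. Feedback, however, closes a loop. A faulty report enters the fused belief, overwrites the evidence held by the other agents, and returns to the FC in their later reports.

Kayaalp, İnan, Koivunen and Sayed [1] measure this effect by freezing the belief of one agent. They compare two feedback policies, in which the FC replies either to everyone or only to the agents that have just reported. Under both, the frozen agent prevents the FC from learning the truth. Switching feedback off removes this influence, but then no agent learns faster than it would alone. We study the choice between these extremes: *when, to whom, and how strongly should the FC reply, and how much of the benefit of cooperation can be kept?* The question arises in settings such as the following.

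**Application 1 (Stalled devices).** The processor of a vehicle hangs while its radio repeats the last message. Every other vehicle must still reach a reliable decision of its own.

**Application 2 (Default reports).** Some sensors lose their input and report a uniform belief. These reports favor neither hypothesis, yet each round of feedback dilutes the evidence of the working sensors. ∎

### A. Contributions

We define the *cooperation gain* as the smallest error exponent among the regular agents, divided by the exponent of an isolated agent.

- For synchronous reports, we find the optimal all-or-nothing feedback policy and its exact gain, for any number of agents and of interventions (Theorem 1). It uses $O(\log i)$ broadcasts in $i$ rounds. Both policies of [1] have gain zero.
- For Gaussian data and random participation, we show that mixing in the FC belief with a weight of order $1/i$ is optimal as $K\to\infty$, with gain $1/(\alpha(2-\alpha))$ (Theorem 2).
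- We show that the same constant bounds every sequence of combination matrices, with no assumption of symmetry, connectivity or stationarity (Theorem 3).

Section II discusses earlier work. Sections III and IV describe the model and the performance measure. Section V states the results, and Section VI evaluates them numerically. The proofs are in the appendices.

## II. Related Work

### A. Interventions and stubborn agents

We use the federated model of [1], [2] and the interventions of [3]. Averaging with stubborn agents is commonly analyzed through absorbed random walks [4], and we do the same. Vial and Subramanian [5] use such walks to find the time horizons on which agents still learn in a fixed random graph with bots. Closest in spirit is the work of Ballotta *et al.* [6], who show that an intermediate degree of collaboration is best for a static quadratic problem with misbehaving agents. They tune one parameter of a fixed rule, whereas our bounds cover all time-varying weights.

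Another approach makes the update depend on the values received, through projection [7] or trimming [8]. Such rules lie outside the class of [1] and outside our converses.

### B. Feedback and error exponents

Learning rates and error exponents of log-linear rules without faults are studied in [9], [10]. Tay [11] studies the value of feedback for the decision of the FC. Geometrically growing communication intervals appear in [12], as a way to save messages under a minimum rule, and time-varying self-weights appear in [13]. Here these devices turn out to be optimal for robustness. A bound on the speed of learning that does not grow with the network is proved in [14], for rational agents who observe only actions. In our model, full beliefs are exchanged and the bound is caused by the intervention.

We know of no earlier determination of the best error exponent of belief averaging in the presence of stubborn agents.

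**Notation:** Observations and beliefs are set in boldface, and $\propto$ denotes equality up to normalization. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $i\to\infty$ with $K$ fixed.

## III. Federated Inference with General Feedback

### A. Feedback policies

There are two hypotheses. We write $\theta^\circ$ for the true one and $\theta$ for the other. The agents and the FC start from a common prior $\mu_0$ with full support. In round $i$, agent $k$ observes $\boldsymbol\xi_{k,i}$ and reports to the FC if $q_{k,i}=1$. The $q_{k,i}$ are independent Bernoulli variables with parameter $p\in(0,1]$. The updates are

$$\boldsymbol\psi_{k,i}\propto L(\boldsymbol\xi_{k,i}\mid\cdot)\,\boldsymbol\mu_{k,i-1}\qquad\text{(Adapt)}\tag{1}$$

$$\boldsymbol\mu_i\propto\prod_{k=1}^K\Big(\boldsymbol\psi_{k,i}^{\,q_{k,i}}\,\boldsymbol\mu_{i-1}^{\,1-q_{k,i}}\Big)^{1/K}\qquad\text{(Combine)}\tag{2}$$

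$$\boldsymbol\mu_{k,i}\propto\boldsymbol\psi_{k,i}^{\,1-r_{k,i}}\,\boldsymbol\mu_i^{\,r_{k,i}}\qquad\text{(Feed back).}\tag{3}$$

Steps (1) and (2) are those of [1] with uniform confidence weights.

A *feedback policy* chooses each $r_{k,i}\in[0,1]$ as a function of the participation record up to round $i$ and of an independent random seed. It does not inspect the content of the reports. The policy is *binary* if $r_{k,i}\in\{0,1\}$ always. The asymmetric protocol of [1] is $r_{k,i}=1$, and the symmetric protocol is $r_{k,i}=q_{k,i}$.

### B. Arbitrary networks

A *network rule* replaces (2) and (3) by

$$\boldsymbol\mu_{k,i}\propto\prod_{\ell=1}^K\boldsymbol\psi_{\ell,i}^{\,A_i(k,\ell)},\tag{4}$$

where $A_1,A_2,\dots$ is any sequence of row-stochastic matrices, possibly random. This class contains all feedback policies with $p=1$. It also allows time-varying confidence weights, personalized replies, and peer-to-peer topologies.

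In either model, we call the realized sequence $(q,r)$ or $(A_i)$ the *schedule*. It is independent of the observations.

## IV. Cooperation Gain Under Intervention

Let $\mathcal M$ be a set of $f$ agents, with $1\le f<K$, and put

$$\alpha\triangleq f/K,\qquad\beta\triangleq1-\alpha .$$

For each $m\in\mathcal M$ we apply the intervention $do(\boldsymbol\psi_{m,i}:=\mu_m)$, where $\mu_m$ is a fixed belief with full support. The other agents are *regular*. The designer knows $f$ but not $\mathcal M$. All beliefs below are post-intervention beliefs.

The causal impact of [1] vanishes exactly when the expected log-belief ratio of the FC tends to $+\infty$. Since this happens when feedback is switched off, that score alone cannot select a policy. We therefore look at the decisions of the agents. Define

$$\boldsymbol\lambda_{k,i}\triangleq\log\frac{\boldsymbol\mu_{k,i}(\theta^\circ)}{\boldsymbol\mu_{k,i}(\theta)},\qquad E(\mathcal M)\triangleq\inf\ \liminf_{i\to\infty}-\frac1i\log\mathbb P(\boldsymbol\lambda_{k,i}\le0).$$

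The infimum is over the regular agents $k$, the true hypothesis, the prior, and the beliefs $\mu_m$. Let $E_0$ be the Chernoff information of one observation, which is the exponent of an isolated agent. The *cooperation gain* is

$$\Gamma\triangleq\frac1{E_0}\min_{|\mathcal M|=f}E(\mathcal M).\tag{5}$$

Without feedback, $\Gamma=1$. If the intervened agents could be removed, synchronous collaboration would give $\Gamma=K-f$.

## V. Theoretical Results

Define

$$\boldsymbol x_{k,i}\triangleq\log\frac{L(\boldsymbol\xi_{k,i}\mid\theta^\circ)}{L(\boldsymbol\xi_{k,i}\mid\theta)},\qquad\phi(\tau)\triangleq-\log\mathbb E\,e^{-\tau\boldsymbol x_{k,i}} .$$

**Assumption 1 (Observations).** The observations are i.i.d. over agents and time with law $L(\cdot\mid\theta^\circ)$. The two likelihoods are distinct and mutually absolutely continuous, and $\phi$ is finite on $\mathbb R$. ∎

Thus $\phi$ is smooth and strictly concave, with $\phi(0)=\phi(1)=0$. Its maximum is $E_0$ under either hypothesis. In the *Gaussian model*, the likelihoods are normal with a common variance. Then $\boldsymbol x_{k,i}\sim\mathcal N(d,2d)$, where $d$ is their KL divergence, so $\phi(\tau)=d\tau(1-\tau)$ and $E_0=d/4$.

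**Proposition 1 (Permanent feedback).** *The asymmetric and symmetric protocols have $\Gamma=0$ for every $p$.*

*Proof:* Appendix A. ∎

For $\rho\in(0,1)$, the *geometric policy* broadcasts to all agents in rounds $t_1=1$, $t_{j+1}=\lceil t_j/\rho\rceil$, and sends nothing in the other rounds. For $\rho=0$ it never broadcasts. Let $v_0\triangleq1$ and $v_j\triangleq\beta^{j-1}/K$ for $j\ge1$, and set

$$F_\rho(\tau)\triangleq\phi(\tau)+(K-f)\sum_{j\ge1}\rho^j\phi(\tau v_j),\qquad e(\rho)\triangleq(1-\rho)\max_{\tau\ge0}F_\rho(\tau).\tag{6}$$

These quantities depend on $\theta^\circ$ through $\phi$.

**Theorem 1 (Optimal binary feedback).** *Let $p=1$. The largest gain of a binary policy is*

$$\Gamma^\star=\frac1{E_0}\max_{0\le\rho<1}\ \min_{\theta^\circ}\,e(\rho),\tag{7}$$

*and the geometric policy with a maximizing $\rho$ attains it. The upper bound holds even for policies that know $\mathcal M$.*

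*Proof:* Appendix B. ∎

In particular, nothing is gained by randomizing the replies or by serving the agents in turn. The parameter $\rho$ balances two losses. Each broadcast shrinks all past evidence by the factor $\beta$, while between broadcasts an agent overweights its own noise.

**Corollary 1 (Gaussian model).** *In the Gaussian model,*

$$\Gamma^\star=\max_{0\le\rho<1}\ \frac{1-\rho}{(1-\beta\rho)^2}\left(1+\frac{\beta\rho}{K(1-\beta^2\rho)}\right)^{-1}.\tag{8}$$

*We have $\Gamma^\star>1$ if and only if $f<K/2$. In that case*

$$\frac{3f}{3f+1}\cdot\frac1{4\alpha(1-\alpha)}\le\Gamma^\star\le\frac1{4\alpha(1-\alpha)}.\tag{9}$$

*For $f=1$,*

$$\lim_{K\to\infty}\frac{\Gamma^\star}{K}=\max_{b>0}\frac{b(b+2)}{(b+1)^2(b+3)}\approx0.189.\tag{10}$$

*Proof:* The function $F_\rho$ is quadratic, and maximizing it gives (8).

If $\beta\le1/2$, then $(1-\beta\rho)^2\ge1-\rho$, so $\Gamma^\star=1$. If $f<K/2$, the objective in (8) equals $1$ at $\rho=0$ and has slope $(K-2f-\beta)/K>0$ there.

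Since $1-\beta\rho=\alpha+\beta(1-\rho)\ge2\sqrt{\alpha\beta(1-\rho)}$, the first factor in (8) is at most $1/(4\alpha\beta)$. Equality holds at $\rho=1-\alpha/\beta$, where the fraction inside the parentheses is $(1-2\alpha)/(f(3-2\alpha))\le1/(3f)$. This proves (9).

For (10), put $\rho=1-b/K$. The objective divided by $K$ converges to the stated function uniformly for bounded $b$, and it is always at most $b/(1+\beta b)^2$. ∎

The effect of one agent on the error exponent therefore does not fade as the system grows, although its confidence weight is only $1/K$. We next allow partial feedback and random participation.

**Theorem 2 (Optimal partial feedback).** *Consider the Gaussian model. Fix $p\in(0,1]$ and $\alpha\in(0,1)$, and let $K\to\infty$.*

1. *For $\gamma>0$, the policy $r_{k,i}=\gamma/(i+\gamma)$ satisfies*
$$\liminf_{K\to\infty}\Gamma\ge\frac{1+2\gamma}{(1+\alpha\gamma)^2}.\tag{11}$$
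*For $\gamma=(1-\alpha)/\alpha$, the right side equals $1/(\alpha(2-\alpha))$.*
2. *Every sequence of feedback policies satisfies $\limsup_K\Gamma\le1/(\alpha(2-\alpha))$.*
3. *For binary policies, the upper bound improves to $1/(4\alpha(1-\alpha))$ if $\alpha<1/2$, and to $1$ otherwise.*

*Proof:* Appendix C. ∎

Partial feedback thus helps even when most agents are intervened upon, and for small $\alpha$ it doubles the gain. The policy uses neither $p$ nor the likelihoods. Since (11) decreases in $\alpha$, an upper bound on $\alpha$ is enough to tune it.

A different topology might seem to offer more. For example, agents could average repeatedly within small groups, which reduces noise without exposure to new agents. The next result rules out every such improvement.

**Theorem 3 (Arbitrary networks).** *In the Gaussian model, with $\alpha\in(0,1)$ fixed,*

$$\lim_{K\to\infty}\ \sup_{\text{network rules}}\Gamma=\frac1{\alpha(2-\alpha)}.\tag{12}$$

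*Proof:* Appendix D. ∎

The proof follows the evidence of an agent backward in time. It shows that any small group in which this evidence lingers can itself be intervened upon, at a negligible cost in $f$.

## VI. Numerical Illustration

The table evaluates the closed-form expressions for $p=1$ and $K\to\infty$.

| $\alpha$ | binary gain | spacing $1/\rho$ | partial gain | $\gamma$ |
|---|---|---|---|---|
| 0.01 | 25.25 | 1.010 | 50.25 | 99 |
| 0.05 | 5.26 | 1.056 | 10.26 | 19 |
| 0.10 | 2.78 | 1.125 | 5.26 | 9 |
| 0.25 | 1.33 | 1.500 | 2.29 | 3 |
| 0.50 | 1 | no feedback | 1.33 | 1 |

For $K=12$, the size simulated in [1], and one intervened agent, (8) gives $\Gamma^\star\approx2.55$ at $\rho\approx0.89$. Removing that agent would give a gain of $11$.

## VII. Conclusion

Under interventions, the feedback policy decides whether regular agents learn at all. With suitably sparse or weak feedback, they all learn exponentially fast. Their guaranteed gain is then set by the fraction of intervened agents, and neither a larger population nor a different network raises it beyond $1/(\alpha(2-\alpha))$ in the limit.

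The converses concern the worst-served agent, under rules that keep one belief per agent and do not inspect messages. We have treated two hypotheses and identical independent sensors, and Theorems 2 and 3 assume Gaussian data. Two cases remain open: the exact optimum of binary policies for $p<1$, and the optimum of network rules for a fixed number of interventions.

## Appendix A: Auxiliary Results and Proof of Proposition 1

### A. The backward walk

Fix a schedule, a regular agent $k$ and a round $i$. Start a walk at $k$ and process the rounds $s=i,i-1,\dots,1$ in that order.

- Under a feedback policy, a walk at agent $\ell$ first moves to the FC with probability $r_{\ell,s}$. A walk at the FC then moves to each participating agent with probability $1/K$, and otherwise stays.
- Under a network rule, a walk at $\ell$ moves according to $A_s(\ell,\cdot)$.

The walk is killed when it reaches $\mathcal M$. Let $w_{\ell,s}$ be the probability that it is alive and at agent $\ell$ after the moves of round $s$. Unrolling the updates gives

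$$\boldsymbol\lambda_{k,i}=c+\sum_{s\le i}\sum_{\ell\notin\mathcal M}w_{\ell,s}\,\boldsymbol x_{\ell,s}.\tag{13}$$

Here $c$ is a convex combination of the log-belief ratios of $\mu_0$ and the $\mu_m$, so it is bounded. Taking all these beliefs equal makes $c$ any prescribed constant. We write

$$W_{k,i}\triangleq\sum_{\ell,s}w_{\ell,s}\le i,\qquad V_{k,i}\triangleq\sum_{\ell,s}w_{\ell,s}^2 .$$

**Lemma 1 (Fixing the schedule).** *Suppose $E(\mathcal M)>GE_0$ with $G>0$. Then there is $G'>G$ such that almost every schedule has the following property. For both hypotheses, each regular $k$ and each integer $c$, the conditional error probability is at most $e^{-G'E_0i}$ for large $i$. In the Gaussian model, this implies*

$$W_{k,i}\to\infty,\qquad W_{k,i}^2\ge G\,i\,V_{k,i}\quad\text{for large }i.\tag{14}$$

*Proof:* Take $G<G'<G''<E(\mathcal M)/E_0$. By Markov's inequality, for large $i$ the conditional error probability exceeds $e^{-G'E_0i}$ with probability at most $e^{-(G''-G')E_0i}$. The Borel–Cantelli lemma gives the first claim.

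In the Gaussian model, (13) has the conditional law $\mathcal N(c+dW_{k,i},\,2dV_{k,i})$. Its mean must eventually be positive for every integer $c$, so $W_{k,i}\to\infty$. For $c=0$, the normal tail estimate shows that minus the logarithm of the error probability is $(1+o(1))E_0W_{k,i}^2/V_{k,i}$. ∎

### B. Self-weights

Let $g_s$ be $1-r_{k,s}$ or $A_s(k,k)$, according to the model. Put $u_s\triangleq g_s\cdots g_i$, with $u_{i+1}=1$, and

$$B_{k,i}\triangleq\sum_{s\le i}u_s,\qquad U_{k,i}\triangleq\sum_{s\le i}u_s^2 .$$

Thus $B_{k,i}$ is the expected length of the initial stay of the walk at $k$. Since $w_{k,s}\ge u_s$, we have $V_{k,i}\ge U_{k,i}$. The next proof telescopes in the manner of the classical proof of Hardy's inequality [15].

**Lemma 2 (Length of a stay).** *If $\limsup_iB_{k,i}/i\le z\le1$, then*

$$B_{k,i}^2\le\big(z(2-z)+o(1)\big)\,i\,U_{k,i}.$$

*If all $g_s\in\{0,1\}$, the constant $z(2-z)$ can be replaced by $z$.*

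*Proof:* The second claim follows from $U_{k,i}=B_{k,i}$. For the first, drop the index $k$. We have $B_s=g_s(B_{s-1}+1)$ and $B_0=0$. With $y_s\triangleq B_{s-1}/s\in[0,1]$,

$$\frac{(B_{s-1}+1)^2}{s}\le\frac{B_{s-1}^2}{s-1}+y_s(2-y_s)+\frac1s ,$$

where the first term on the right is read as $0$ for $s=1$. Multiply by $u_s^2$, use $u_s(B_{s-1}+1)=u_{s+1}B_s$, and sum over $s$. This gives

$$\frac{B_i^2}{i}\le\sum_{s\le i}u_s^2\Big(y_s(2-y_s)+\frac1s\Big).$$

The factor in parentheses is at most $2$, and its upper limit is at most $z(2-z)$. Since $u_s$ is nondecreasing in $s$, the first $s_0$ terms make up at most a fraction $s_0/i$ of $U_i$. The claim follows. ∎

Together with (14), Lemma 2 gives

$$B_{k,i}\le(\kappa+o(1))W_{k,i},\qquad\kappa\triangleq\sqrt{z(2-z)/G}.\tag{15}$$

The converses of Theorems 2 and 3 both end with the implication

$$\kappa\ge1-\beta(1-z)\quad\Longrightarrow\quad G\le\frac1{1-\beta^2}.\tag{16}$$

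To verify it, put $y=1-z$, so that $G=(1-y^2)/\kappa^2$, and use $(1-\beta y)^2-(1-\beta^2)(1-y^2)=(\beta-y)^2$.

### C. Short memory

Fix $x_0>0$ such that $\pi_0\triangleq\mathbb P(\boldsymbol x\le-x_0)>0$.

**Lemma 3 (Recent errors).** *Let $c=0$ in (13). Suppose that the last $n$ rounds have total weight $W'>0$, and that the earlier rounds have total weight at most $x_0W'/(2\mathbb E|\boldsymbol x|)$. Then the conditional error probability is at least $\pi_0^{Kn}/2$.*

*Proof:* With probability at least $\pi_0^{Kn}$, the last $n$ rounds contribute at most $-x_0W'$. Independently, by Markov's inequality, the earlier rounds contribute at most $x_0W'$ with probability at least $1/2$. ∎

*Proof of Proposition 1:* Let $n=\lceil\sqrt i\rceil$. With probability $p^{Kn}$, all agents participate in each of the last $n$ rounds. Under either protocol, the walk is then killed with probability $\alpha$ in each of these rounds. They have total weight at least $\beta$, and the earlier rounds have total weight at most $i\beta^n\to0$. By Lemma 3, the error probability is at least $e^{-O(\sqrt i)}$. ∎

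## Appendix B: Proof of Theorem 1

The function $F_\rho$ is strictly concave, $F_\rho'(0)>0$, and $F_\rho(\tau)\le\phi(\tau)+KE_0/(1-\rho)\to-\infty$. It therefore has a unique maximizer $\tau^\star>0$, which is locally bounded in $\rho$. Hence $e$ is continuous, and $e(0)=E_0$.

We have $\phi(t)\le\phi'(0)t$ for all $t\geq 0$, and $\phi(t)\le0$ for $t\ge1$. So the positive terms among the $\phi(\tau v_j)$, $j\ge1$, sum to at most $\phi'(0)/\alpha$. Thus $e(\rho)\to0$ as $\rho\to1$, and the maximum in (7) is attained.

### A. Achievability

Let $\rho$ be a maximizer, so that $e(\rho)\ge E_0$ under both hypotheses. If $\rho=0$, the agents are isolated and the claim holds. Otherwise put $t_0=0$, and let $t_J\le i<t_{J+1}$.

In (13), the observations of agent $k$ after round $t_J$ have weight $1$. For $1\le j\le J$, every regular observation from the rounds in $(t_{J-j},t_{J-j+1}]$ has weight $v_j$. The Chernoff bound at $\tau^\star$ gives

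$$-\log\mathbb P(\boldsymbol\lambda_{k,i}\le0)\ge(i-t_J)\phi(\tau^\star)+(K-f)\sum_{j=1}^J(t_{J-j+1}-t_{J-j})\phi(\tau^\star v_j)-O(1).$$

The ratios $(t_{J-j+1}-t_{J-j})/t_{J+1}$, $0\le j\le J$, sum to one and converge to $(1-\rho)\rho^j$. The right side is therefore

$$t_{J+1}\,e(\rho)-(t_{J+1}-i)\phi(\tau^\star)-o(i).$$

Since $\phi(\tau^\star)\le E_0\le e(\rho)$, this is at least $i\,e(\rho)-o(i)$.

### B. Converse

Fix $\mathcal M$. By Lemma 1, it suffices to treat a deterministic schedule with $c=0$. Let $\sigma_\ell(i)$ be the last round up to $i$ in which agent $\ell$ received feedback, or $0$ if there is none. Put

$$\rho\triangleq\liminf_{i\to\infty}\ \min_{\ell\notin\mathcal M}\frac{\sigma_\ell(i)}{i}\in[0,1].$$

This number does not depend on $\theta^\circ$. We show, under each hypothesis, that some agent has exponent zero if $\rho=1$, and at most $e(\rho)$ if $\rho<1$.

Since $p=1$, the walk never remains at the FC. Its survival probability $S_s\triangleq\sum_\ell w_{\ell,s}$ is nondecreasing in $s$. Each move to the FC kills it with probability $\alpha$, so

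$$S_{s'}\le\beta S_s\qquad\text{whenever }1\le s'\le\min_{\ell\notin\mathcal M}\sigma_\ell(s-1).\tag{17}$$

**The case $\rho=1$.** Fix $\delta\in(0,1)$. Iterating (17) gives $S_{\lceil(1-\delta)i\rceil}=o(S_{\lceil(1-\delta/2)i\rceil})$. Lemma 3 then applies with $n=\lceil\delta i\rceil$, and the exponent is at most $\delta K\log(1/\pi_0)$. Let $\delta\to0$.

**The case $\rho<1$.** Choose a regular agent $k$ and a sequence of rounds $i$ along which $\sigma_k(i)/i\to\rho$. By Helly's selection theorem, we may assume that $S_{\lceil yi\rceil}$ converges to a monotone function $S(y)$ for all $y\in(0,1]$.

We have $S=1$ on $(\rho,1]$. By (17), $S(y')\le\beta S(y)$ for $y'<\rho y$, and hence $S(\rho y)\le\beta S(y)$ for almost every $y$. The numbers

$$D_j\triangleq\frac{1}{(1-\rho)(\beta\rho)^j}\int_{\rho^{j+1}}^{\rho^j}S(y)\,dy$$

therefore satisfy $1=D_0\ge D_1\ge\dots\ge0$. If $\rho=0$, only $j=0$ occurs here and below.

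We now change measure, as in the proof of Cramér's theorem [16]. Tilting an observation by $t$ means multiplying its law by $e^{-t\boldsymbol x+\phi(t)}$, after which $\boldsymbol x$ has mean $\phi'(t)$. Fix $\tau>\tau^\star$, and define a product law $\mathbb Q$ as follows:

- tilt the observations of agent $k$ in the rounds $(\rho i,i]$ by $\tau$;
- for each $j\ge1$, tilt all regular observations in the rounds $(\rho^{j+1}i,\rho^ji]$ by $\tau v_j$.

The other agents have weight zero in all but $o(i)$ of the rounds in $(\rho i,i]$. By bounded convergence,

$$\frac1i\,\mathbb E_{\mathbb Q}\boldsymbol\lambda_{k,i}\to(1-\rho)\sum_{j\ge0}D_j(\beta\rho)^j\phi'(\tau v_j).\tag{18}$$

Without the factors $D_j$, the series sums to $F_\rho'(\tau)<0$. The numbers $\phi'(\tau v_j)$ increase with $j$, so the first term is negative and the terms change sign at most once. All partial sums of that series are therefore at most $\max\{\phi'(\tau),F_\rho'(\tau)\}<0$. By Abel summation, the series in (18) is a convex combination of these partial sums and their limit. Hence the limit in (18) is negative.

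Under $\mathbb Q$, the variable $\log(d\mathbb Q/d\mathbb P)$ has mean $i(1-\rho)(F_\rho(\tau)-\tau F'_\rho(\tau))+o(i)$. Both it and $\boldsymbol\lambda_{k,i}$ have variance $O(i)$. Chebyshev's inequality gives, along the chosen sequence,

$$\mathbb P(\boldsymbol\lambda_{k,i}\le0)\ge\exp\big\{-i(1-\rho)\big(F_\rho(\tau)-\tau F_\rho'(\tau)\big)-o(i)\big\}.$$

Letting $\tau\downarrow\tau^\star$ bounds the exponent by $e(\rho)$. ∎

## Appendix C: Proof of Theorem 2

Let $Ka_s$ and $Kb_s$ be the numbers of intervened and regular agents that participate in round $s$. Put $\delta_s\triangleq|a_s-\alpha p|+|b_s-\beta p|$ and $\epsilon\triangleq K^{-1/3}$. Hoeffding's inequality, with a union bound over the $2i$ signs, gives

$$\mathbb P\Big(\sum_{s\le i}\delta_s>\epsilon i\Big)\le\big(4e^{-2K^{1/3}}\big)^i.\tag{19}$$

Let $W_{0,s}$ be the total weight of the observations in the log-belief ratio of the FC. Then

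$$W_{0,s}=(1-a_s-b_s)W_{0,s-1}+\frac1K\sum_{\ell\notin\mathcal M}q_{\ell,s}(W_{\ell,s-1}+1),\tag{20}$$

$$W_{k,s}=(1-r_{k,s})(W_{k,s-1}+1)+r_{k,s}W_{0,s}.\tag{21}$$

### A. Achievability

The exponent in (19) tends to infinity with $K$. We may therefore restrict attention to schedules with $\sum_{s\le i}\delta_s\le\epsilon i$. The estimates below are uniform over these schedules.

**The mean.** By (21), $W_{k,s}$ has a common value $W_s$ for all regular agents, and $|W_s-W_{s-1}|\le1+\gamma$. Put $y_s\triangleq W_{0,s}-\beta W_s$. All total weights at round $s$ are at most $s$, so (20) gives

$$|y_s|\le(1-p)|y_{s-1}|+2s\delta_s+O(1).$$

Dividing by $s$ and summing yields $\sum_{s\le i}|y_s|/s\le2\epsilon i/p+O(\log i)$.

Equation (21) can be rewritten as

$$(s+\alpha\gamma)W_s=s(W_{s-1}+1)+\gamma y_s .$$

Without the last term, its solution is exactly $s/(1+\alpha\gamma)$. The deviation from this solution grows by at most $\gamma|y_s|/s$ in round $s$. Hence

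$$\frac{W_i}{i}\ge\frac1{1+\alpha\gamma}-\frac{2\gamma\epsilon}{p}-o(1).\tag{22}$$

**The variance.** Write $w_{\ell,s}=u_s\mathbb 1\{\ell=k\}+w'_{\ell,s}$, where $w'$ accounts for the paths that have visited the FC. Here $u_s=\prod_{t=s}^it/(t+\gamma)$, so $\frac1i\sum_su_s^2\to1/(1+2\gamma)$.

Let $N\triangleq\lceil K^{1/6}\rceil$. Call a round $t\ge N$ *good* if $\delta_s\le p/2$ for all $t-N<s\le t$. At most $N(1+2\epsilon i/p)$ rounds up to $i$ are not good. A walk that enters the FC in a good round leaves it toward a given agent with probability at most $N/K+(1-p/2)^N$. The probability of entering the FC in a given round $t\ge s$ is at most $\gamma/s$. Summing over $t$ gives, for large $i$,

$$w'_{\ell,s}\le\frac{\eta\, i}{s},\qquad\eta\triangleq\gamma\Big(\frac NK+\Big(1-\frac p2\Big)^N+\frac{3N\epsilon}{p}\Big).$$

Note that $\eta\to0$ as $K\to\infty$.

Since $u_s+\sum_\ell w'_{\ell,s}\le1$, we have $\sum_\ell w_{\ell,s}^2\le u_s^2+2\min\{1,\eta i/s\}$. For $\eta<1$, it follows that

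$$\frac{V_{k,i}}{i}\le\frac1{1+2\gamma}+2\eta\Big(1+\log\frac1\eta\Big)+o(1).\tag{23}$$

The conditional error probability is at most $\exp\{-(dW_i-O(1))^2/(4dV_{k,i})\}$. Substituting (22) and (23), and letting $K\to\infty$, proves (11).

### B. Converse

Suppose that $\limsup_K\Gamma>G>0$. Take $K$ large along a sequence that realizes this upper limit, and fix $\mathcal M$.

Let $\mathbb P'$ be the law under which the participation in each round is conditioned on $\delta_s\le\epsilon$. The policy is causal, so (19) with $i=1$ gives

$$\mathbb P'(\boldsymbol\lambda_{k,i}\le0)\le\big(1-4e^{-2K^{1/3}}\big)^{-i}\,\mathbb P(\boldsymbol\lambda_{k,i}\le0).$$

For large $K$, the exponent under $\mathbb P'$ thus still exceeds $GE_0$. Lemma 1 provides a schedule that satisfies (14) and has $\delta_s\le\epsilon$ in every round. In particular,

$$b_s\le\beta'(a_s+b_s),\qquad\beta'\triangleq\frac{\beta p+\epsilon}{p-\epsilon}<1 .$$

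Let $\overline W_i$ be the maximum of $W_{k,s}$ over regular $k$ and $s\le i$. Induction in (20) gives $W_{0,i}\le\beta'(1+\overline W_i)$.

Let $T$ be the round in which the walk first moves to the FC, with $T=0$ if it never does. Then $\mathbb ET=i-B_{k,i}$, and

$$W_{k,i}=B_{k,i}+\mathbb E\,W_{0,T}\le B_{k,i}+\beta'\,\mathbb E\big[1+\overline W_T\big].\tag{24}$$

Put $z\triangleq\limsup_i\max_{k\notin\mathcal M}B_{k,i}/i$ and $h\triangleq\limsup_i\overline W_i/i\le1$.

If $z=0$, then (15) and (24) give $(1-o(1))W_{k,i}\le\beta'(1+\overline W_i)$. Since $W_{k,i}\to\infty$, there are infinitely many pairs $(k,i)$ with $W_{k,i}=\overline W_i$, and this is a contradiction. So $z>0$.

By (24), $h\le z+\beta'h(1-z)$. By (15), $z\le\kappa h$. Together these imply $\kappa\ge1-\beta'(1-z)$. Then (16), with $\beta'$ in place of $\beta$, gives $G\le1/(1-\beta'^2)$. Since $\beta'\to\beta$ as $K\to\infty$, part 2 follows.

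For binary policies, Lemma 2 allows $\kappa=\sqrt{z/G}$, so $G\le z/(1-\beta'(1-z))^2$. This is the first factor of (8) with $\rho=1-z$ and $\beta'$ in place of $\beta$. The bounds on that factor in the proof of Corollary 1 give part 3. ∎

## Appendix D: Proof of Theorem 3

The lower bound is Theorem 2 with $p=1$. For the upper bound, fix $G>1$ and suppose that, for infinitely many $K$, some network rule has $\Gamma>G$. For each such $K$, Lemma 1 provides one deterministic schedule that satisfies (14) for all sets of size $f$.

The quantities $B_{k,i}$ do not depend on $\mathcal M$. Put $z\triangleq\limsup_i\max_kB_{k,i}/i$, and define $\kappa<1$ by (15).

Consider the walk without killing that has $Z_i=k$ and $Z_{s-1}\sim A_{s-1}(Z_s,\cdot)$. For any set $M$, define its expected lifetime

$$H^M(k,i)\triangleq\sum_{s=1}^i\mathbb P(Z_s,\dots,Z_i\notin M).$$

This decreases as $M$ grows. For $k\notin M$, it equals $1+W_{k,i-1}$ under an intervention on $M$. The expected length of the initial stay at $k$ is $b(k,i)\triangleq1+B_{k,i-1}$.

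Fix $\kappa'>\kappa$. By (15) and $W_{k,i}\to\infty$, there is $i_0$ such that

$$b(k,i)\le\kappa'H^M(k,i)\qquad\text{for }i\ge i_0,\ |M|\le f,\ k\notin M.\tag{25}$$

Sets smaller than $f$ are covered by monotonicity.

**Step 1: The walk cannot linger in a small set.** Let $R\ni k$ and $M$ be disjoint sets with $|R|+|M|\le f+1$. Let $T$ be the largest $s\le i$ with $Z_s\notin R$, or $0$ if there is none. Put $D\triangleq i-\mathbb ET$. We claim that

$$D\le\kappa'H^M(k,i)+i_0.\tag{26}$$

Let $Y\triangleq H^M(Z_T,T)$, with $Y=0$ if $T=0$. By the Markov property, $H^M(k,i)=D+\mathbb EY$.

Split the path on $(T,i]$ into maximal stays at one agent. For a stay that begins at $(\ell,s)$ with $s\ge i_0$, apply (25) to the set $M\cup(R\setminus\{\ell\})$. A walk killed on this set outlives the stay only if the stay ends by leaving $R$. Its expected remaining lifetime is then at most $Y$. Conditionally on the path up to the start of the stay, we thus have

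$$b(\ell,s)\le\kappa'\Big(b(\ell,s)+\mathbb E\big[Y\,\mathbb 1\{\text{this stay is the last one}\}\big]\Big).$$

Take expectations and sum over these stays. Their total expected length is at most $\kappa'(D+\mathbb EY)$. The stays that begin before round $i_0$ have total length less than $i_0$. This proves (26).

**Step 2: A random intervention.** For large $K$, put $N\triangleq\lfloor\sqrt K\rfloor$, $f'\triangleq f-N$ and $\beta'\triangleq1-f'/K$. For $R\ni k$ with $|R|\le N+1$, let $\overline H^R(k,i)$ be the average of $H^M(k,i)$ over all sets $M$ of size $f'$ that are disjoint from $R$. Define

$$h_j\triangleq\limsup_{i\to\infty}\ \max_{|R|=j,\ k\in R}\frac{\overline H^R(k,i)}{i}\le1 .$$

Let $|R|=j\le N$. The exit point $Z_T$ avoids the random set $M$ with probability $1-f'/(K-j)\le\beta'$. Given that it does, $M$ is uniform among the sets disjoint from $R\cup\{Z_T\}$. Therefore

$$\overline H^R(k,i)\le D+\beta'\,\mathbb E\Big[\overline H^{R\cup\{Z_T\}}(Z_T,T)\,\mathbb 1\{T>0\}\Big]\le D+\beta'h_{j+1}(i-D)+o(i).$$

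Averaging (26) gives $D\le\kappa'\overline H^R(k,i)+i_0$. Substitute this, take upper limits, and let $\kappa'\downarrow\kappa$ to obtain

$$h_j\le\beta'h_{j+1}+(1-\beta'h_{j+1})\,\kappa\,h_j,\qquad1\le j\le N.\tag{27}$$

Averaging (25) in the same way gives

$$z\le\kappa h_1.\tag{28}$$

**Step 3: A lower bound on $h_1$.** Fix $M$ of size $f$ and $k\notin M$. Let $w_{\ell,s}$ be the weights of $\boldsymbol\lambda_{k,i}$, and put $S_s\triangleq\sum_\ell w_{\ell,s}$ and $H^\ast\triangleq\max_{\ell,\,s\le i}H^M(\ell,s)$. By the Markov property,

$$\sum_{s'\le s}S_{s'}=\sum_\ell w_{\ell,s}H^M(\ell,s)\le H^\ast S_s .$$

With the Cauchy–Schwarz inequality, this gives

$$W_{k,i}^2\le2\sum_sS_s\sum_{s'\le s}S_{s'}\le2H^\ast\sum_sS_s^2\le2KH^\ast V_{k,i}.$$

By (14), $H^\ast\ge i/(2K)$ for large $i$.

The sequence $\max_\ell H^M(\ell,s)$ starts from $0$ and increases by at most $1$ per round. Hence

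$$\sum_{s\le i}\sum_\ell H^M(\ell,s)\ge\frac{(H^\ast)^2}{2}\ge\frac{i^2}{8K^2}.$$

By monotonicity, the outer inequality also holds for every set of size $f'$. The average of its left side over those sets is at most $K(h_1+o(1))\,i^2/2$. Thus

$$h_1\ge\frac1{4K^3}.\tag{29}$$

**Step 4: Conclusion.** Since $\kappa<1$, (27) and (29) show that $h_1,\dots,h_{N+1}$ are all positive. With $\nu\triangleq(1-\kappa)/\beta'$, inequality (27) reads $1/h_j\ge\kappa+\nu/h_{j+1}$. Iterating it gives

$$4K^3\ge\frac1{h_1}\ge\kappa\sum_{j=0}^{N-1}\nu^j+\nu^N.\tag{30}$$

Now let $K\to\infty$ along a subsequence on which $z$ converges. Then $\kappa$ and $\nu$ also converge, and $\beta'\to\beta$. Denote the limits by $z_\infty$, $\kappa_\infty$ and $\nu_\infty$.

Since $\nu^N\le4K^3$, we have $\nu_\infty\le1$. Hence $\kappa_\infty\ge\alpha>0$, and so $z_\infty>0$. By (28) and (30), $1/z\ge\sum_{j<N}\nu^j$ for large $K$. In the limit this gives $\nu_\infty\le1-z_\infty$, that is,

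$$\kappa_\infty\ge1-\beta(1-z_\infty).$$

By (16), $G\le1/(1-\beta^2)=1/(\alpha(2-\alpha))$. ∎
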